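\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast-Forwarding Rejection Sampling for Sums and Tempered L\'evy Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a density on $\R^d$ has a known mean and can be simulated by rejection from a proposal density with finite variance. We show that the sum of $n$ independent observations from it can be simulated exactly with an expected number of accept-reject tests that is bounded in $n$. Without the mean, order $n$ tests are needed in the worst case, and with an infinite variance proposal no bound is possible. The same construction simulates a centered tempered L\'evy process at any time $t\ge1$, at bounded expected cost and without evaluating its density. For this, the tempering function must lie between an envelope that gives finite variance and a floor that gives a sufficiently smooth and positive density. We work with exact real arithmetic, and the constants are large.
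\end{abstract}

\section{Introduction}

A L\'evy process is tempered by thinning its jumps: a jump of size $x$ is kept with probability $g(x)$, where $g$ is called the tempering function. The best known examples are the tempered stable processes of \cite{Rosinski:2007}. The general construction is due to \cite{Grabchak:2019}. He showed that, if the deleted jumps arrive at a finite rate $\eta$, then the probability density functions (pdfs) of the tempered and original processes satisfy $\tilde f_t\le e^{\eta t}f_t$, which gives a rejection sampler. For large $t$ he simulates short increments and adds them. This takes about $e\eta t$ iterations, each of which evaluates two pdfs, and in his experiments it is already slower than numerical inversion at $t=10$.

Behind this linear growth lies a question about rejection sampling itself. If one observation can be simulated by rejection, must we pay for $n$ observations in order to simulate their sum? The central limit theorem suggests otherwise, but it only gives an approximation.

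This paper has three aims. The first is to show that, if the proposal pdf has finite variance and the mean of the target is known, then the sum can be simulated exactly with a bounded expected number of accept-reject tests. No regularity of the target is needed, and the algorithm is given neither its covariance nor its characteristic function. The second aim is to show that each ingredient is necessary: the mean, the finite variance, and the freedom to choose where to test. The third is to remove the growth in $t$ for centered tempered L\'evy processes with a finite variance envelope, under smoothness and positivity assumptions. Here we need neither pdfs nor the condition $\eta<\infty$. The result applies to tempered stable processes in any dimension whose tempering function is bounded below near the origin, so long as $\alpha>1$ or the spectral measure is not carried by a half-space.

Generating sums in constant time is a classical problem, see Section XIV.4 of \cite{Devroye:1986} and \cite{Devroye:1988}. The methods given there rely on analytic knowledge of the summands, such as their characteristic function or the pdf of their sum. Among tempered stable laws, a uniformly bounded cost is known for Tweedie distributions \citep{Devroye:2009}. Exact methods for wider classes on the half-line are given in \cite{Chi:2012} and \cite{Grabchak:2021}. For infinite variation, \cite{Grabchak:2026} recently gave an exact method for univariate exponential tempering. Its rejection constant is unbounded as the tempering becomes strong, which is equivalent to $t\to\infty$, and this is again handled by adding increments.

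Our approach is rejection sampling in which the pdf of the normalized sum is replaced by an unbiased estimate. It is not hard to get such an estimate from a few tests by Fourier inversion. The difficulty is that it must be nonnegative, and there is no general way to remove the sign of an unbiased estimator \citep{Jacob:Thiery:2015}. We construct a random trigonometric sum that is positive for \emph{every} outcome. The reason is that, up to an exponentially small error, a long convolution has a factor whose characteristic function has compact support, and this factor turns our signed estimate into a probability measure.

Section \ref{sec: prelim} describes the cost model. Section \ref{sec: main} states the results and proves the lower bounds. The sampler is built in Section \ref{sec: sampling}, and it is applied to sums in Section \ref{sec: sums} and to tempered L\'evy processes in Section \ref{sec: levy}. Section \ref{sec: ts} treats tempered stable distributions.

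We use the following notation. The closed ball in $\R^d$ with center $0$ and radius $r$ is $B_r$. For a finite measure $\mu$ we write $\hat\mu(z)=\int e^{i\ip zx}\mu(\rd x)$, and $\mu^{*n}$ is the $n$-fold convolution. We identify a pdf with its measure, and we use the continuous version when there is one. The letter $C$ stands for a finite positive constant, which may change from line to line. It never depends on the number of summands, on the time $t$, or on the unknown acceptance or tempering function.

\section{L\'evy Processes and the Cost of Simulation}\label{sec: prelim}

Let $A$ be a nonnegative-definite matrix and let $L$ be a L\'evy measure on $\R^d$ with $\int|x|^2L(\rd x)<\infty$. We write $ID_0(A,L)$ for the infinitely divisible distribution with mean zero whose characteristic function is the exponential of the cumulant function
$$
-\frac12\ip z{Az}+\int_{\R^d}\left(e^{i\ip zx}-1-i\ip zx\right)L(\rd x).
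$$
The associated L\'evy process has distribution $ID_0(tA,tL)$ at time $t$, see \cite{Sato:1999}. Tempering by a Borel function $g:\R^d\to[0,1]$ replaces $L$ by $gL$. Thus the tempered process $\tilde X$ satisfies $\tilde X_t-\rE\tilde X_t\sim ID_0(tA,tgL)$.

We use the model of \cite{Devroye:1986}. Real numbers are stored exactly. An arithmetic operation, a comparison, an integer part, an elementary function, and a $U(0,1)$ draw each cost one unit. Binomial and Poisson variables then have uniformly bounded expected cost, see Chapter X of that book. Constants that depend only on the proposal, or only on the original process and the floor, are regarded as part of the algorithm.

An $s$-coin is a Bernoulli variable with mean $s$. We need one fact from the theory of Bernoulli factories \citep{Keane:OBrien:1994, Nacu:Peres:2005}. By \cite{Huber:2016}, if $s$ is unknown and $2s\le1-\delta$ for a known $\delta>0$, then a $2s$-coin can be made from $s$-coins at expected cost $O(1/\delta)$.

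\begin{lemma}\label{lem: ratio}
Let $s_0>0$ be known and let $s\in[2s_0,1]$. An $(s_0/s)$-coin can be made from $s$-coins at an expected cost that is bounded in terms of $s_0$.
\end{lemma}

\begin{proof}
A fair choice between a $(1-s)$-coin and an $s_0$-coin has mean $(1-s+s_0)/2$. Doubling it and taking the complement gives an $(s-s_0)$-coin. Now choose fairly between an $s_0$-coin and an $(s-s_0)$-coin, flip it, and repeat until a head appears. The head comes from the first coin with probability $s_0/s$.
\end{proof}

\section{Main Results}\label{sec: main}

Fix a proposal pdf $f$ on $\R^d$ and a rejection constant $c>1$. Let $\mathcal A(f,c)$ be the class of Borel functions $a:\R^d\to[0,1]$ with $c\int af=1$. Rejection sampling with acceptance function $a$ simulates the distribution $\tilde\mu$ with pdf $\tilde f=caf$. A \emph{test} at $x$ is a flip of an $a(x)$-coin. When $f$ has finite variance, $f^*$ denotes the pdf proportional to $(1+|x|^2)f(x)$.

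\begin{thrm}\label{thrm: sums}
Assume that $\int|x|^2f(x)\rd x<\infty$. There is an algorithm with the following properties, for every $a\in\mathcal A(f,c)$ and every $n\in\mathbb N$.\\
1. It is given $n$ and the mean of $\tilde\mu$, and it has no other access to $a$ than tests at points of its choice.\\
2. Its output has distribution $\tilde\mu^{*n}$.\\
3. If tests, evaluations of $f$, and draws from $f^*$ have unit cost, then its expected cost is bounded by a constant that depends only on $f$ and $c$.
\end{thrm}

\begin{remark}
The normalizing constant need not be known. If we only know that $s=\int af\ge1/c$, we multiply each test by a $1/(2cs)$-coin, which Lemma \ref{lem: ratio} provides. The resulting acceptance function is in $\mathcal A(f,2c)$ and has the same target.
\end{remark}

Taking $f=f_1$ and $c=e^\eta$ shows that, when the original process has finite variance and $\rE\tilde X_1$ is known, the sampler of \cite{Grabchak:2019} can reach any integer time with a bounded expected number of tests. However, each of these tests still requires $\tilde f_1$. Our second result works directly with the tempering function.

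Fix $A$, a L\'evy measure $L\ne0$, and a Borel function $g_0:\R^d\to[0,1]$, which we call the floor. Let $X^0$ be a L\'evy process with $X^0_1\sim ID_0(A,g_0L)$ and let $\psi_0$ be the cumulant function of $X_1^0$. We assume that there are $\delta,D>0$ and $\alpha\in(0,2]$ such that:
\begin{itemize}
\item[\textbf{C1.}] $\int|x|^2L(\rd x)<\infty$ and $\int_{|x|>1}e^{\delta|x|}g_0(x)L(\rd x)<\infty$,
\item[\textbf{C2.}] $-\mathrm{Re}\,\psi_0(z)\ge\delta\min\{|z|^2,|z|^\alpha\}$ for all $z\in\R^d$, and
\item[\textbf{C3.}] the pdf of $X^0_{1/4}$ is at least $\exp\{-D(1+|x|)^D\}$ at every $x\in\R^d$.
\end{itemize}
If $A$ is invertible, then C2 and C3 hold with $g_0=0$. Pure jump examples are given in Section \ref{sec: ts}. Let $L^*$ be the probability measure proportional to $|x|^2L(\rd x)$.

\begin{thrm}\label{thrm: levy}
Assume C1, C2, and C3. There is an algorithm that, for every $t\ge1$ and every Borel function $g$ with $g_0\le g\le1$, returns an observation from $ID_0(tA,tgL)$, and that has no other access to $g$ than evaluations. If draws from $L^*$ and evaluations of $g$, $g_0$, and $\psi_0$ have unit cost, then its expected cost is bounded by a constant that depends only on $A$, $L$, and $g_0$.
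\end{thrm}

Adding $t\rE\tilde X_1$ to the output gives $\tilde X_t$. These two theorems are proved in Sections \ref{sec: sampling}--\ref{sec: levy}. We first show that the hypotheses of Theorem \ref{thrm: sums} cannot be dropped. In the first two parts below, an algorithm may ask for exact values of $a$, which is more informative than testing, and everything else is free.

\begin{thrm}\label{thrm: lower}
Let $f$ be any pdf on $\R^d$ and let $c>1$.\\
1. There is a $\gamma>0$ such that, for all large $n$, any algorithm that simulates $\tilde\mu^{*n}$ for every $a\in\mathcal A(f,c)$ without being given the mean makes, for some $a$, at least $\gamma n$ evaluations on average.\\
2. If $\int|x|^2f(x)\rd x=\infty$, then there is an $a_0\in\mathcal A(f,c)$ with the following property. For any algorithm that is given the mean and simulates $\tilde\mu^{*n}$ for every $a\in\mathcal A(f,c)$ and every $n$, the expected number of evaluations on input $a_0$ tends to infinity with $n$.\\
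3. Suppose that an algorithm only reads independent observations from $\tilde\mu$, and that it simulates $\tilde\mu^{*n}$ whenever $\tilde\mu$ has a symmetric pdf on $[-1/2,1/2]$ with values in $[1/2,3/2]$. Then, in the worst case, it reads at least $n$ observations on average.
\end{thrm}

Thus, given the mean, a bounded number of tests suffices if and only if the proposal has finite variance. The third part says that a black-box generator allows no saving at all. This is in contrast with the approximate sample amplification of \cite{Axelrod:2020}.

\begin{proof}
Let $N$ be the number of evaluations or observations. We use Lyapunov's convexity theorem in the following form: for a nonatomic finite-dimensional vector measure and $k\in\mathbb N$, every set can be cut into $k$ pieces of equal measure. Fix a ball $B$ with $c\int_Bf>1$, let $a_0=1_B/(c\int_Bf)$, and let $\mu_0$ be the corresponding target. Note that $\sup a_0<1$.

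For the first part, cut $B$ into halves $B^-$ and $B^+$ at a median of the first coordinate $x_1$ under $\mu_0$. Cut each half into $n$ sets $B_j^\pm$ with equal values of $\int(1,x_1)\rd\mu_0$. For $\xi\in\{-1,1\}^n$ let $a_\xi=(1\pm\tau\xi_j)a_0$ on $B_j^\pm$ and $a_\xi=0$ off $B$, where $\tau>0$ is fixed and small enough that $a_\xi\in\mathcal A(f,c)$. The mean of $x_1$ under the corresponding target is $m_0+\Delta n^{-1}\sum_j\xi_j$, where $m_0$ and $\Delta>0$ do not depend on $n$. Now let the $\xi_j$ be independent with common mean $\theta$. The first coordinate of the output, divided by $n$, has mean $m_0+\Delta\theta$ and variance at most $C/n$. By Chebyshev's inequality, there is a constant $H$ such that the output distributions for $\theta=0$ and $\theta=H/\sqrt n$ differ by at least $1/2$ on some set. By Pinsker's inequality their relative entropy is at least $1/2$. Each evaluation reveals at most one $\xi_j$. Hence, for $n\ge4H^2$, the chain rule bounds this relative entropy by $(H^2/n)\rE N$, where the expectation is taken with $\theta=0$. It follows that $\rE N\ge n/(2H^2)$.

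For the second part, fix $k\in\mathbb N$ and a large $R$ with $B\subset B_R$. There is a measure $\lambda\le f$ with bounded support, carried by the complement of $B_R$, such that $\int|x|^2\rd\lambda=k$. Its mass and first moment are $O(k/R)$. Since $\mu_0$ has an invertible covariance matrix, there is an affine function $l$ with $\int(1,x)l\,\rd\mu_0=\int(1,x)\rd\lambda$, and $l=O(k/R)$ on $B$. For large $R$, the measure $\mu_*=(1-l)\mu_0+\lambda$ is therefore the target of some $a_*\in\mathcal A(f,c)$, it has the same mean as $\mu_0$, and $\int|x|^2\rd(\mu_*-\mu_0)\ge k/2$. Cut $\R^d$ into sets $A_1,\dots,A_k$ with equal values of $\int(1,x,|x|^2)\rd(\mu_*-\mu_0)$. Let $a_j$ equal $a_*$ on $A_j$ and $a_0$ elsewhere. Then $a_j\in\mathcal A(f,c)$, its target $\mu_j$ has the same mean as $\mu_0$, and the variance of some coordinate is larger by at least $1/(2d)$. By the central limit theorem, for all large $n$, $\mu_j^{*n}$ and $\mu_0^{*n}$ differ by at least $\gamma$ on some set, where $\gamma>0$ depends only on $\mu_0$. Runs on $a_0$ and $a_j$ with the same random numbers agree unless a point of $A_j$ is queried. Hence the run on $a_0$ queries each $A_j$ with probability at least $\gamma$, and $\liminf_n\rE N\ge\gamma k$. Since $k$ is arbitrary, the result follows.

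For the third part, we may assume that $\rE N$ is bounded over the class. Let $Y_1,Y_2,\dots$ be the observations, let $X$ be the output, and let $\rE_0$ refer to uniform observations. For $|\epsilon|\le1/4$ and $k\in\mathbb N$, use the pdf $1+2\epsilon\cos(2\pi ky)$. Exactness gives $\rE e^{2\pi ikX}=\epsilon^n$. Changing measure on the event $N\le m$ and expanding the likelihood ratio, we get
$$
\epsilon^n=\rE_0\Big[1_{[N\le m]}\sum_{s\in\{-1,0,1\}^N}\epsilon^{\|s\|}e^{2\pi ik(X-\sum_js_jY_j)}\Big]+O(1/m)
$$
uniformly in $k$, where $\|s\|$ is the number of nonzero entries of $s$. Average over $k=1,\dots,k_0$ and let $k_0\to\infty$. The exponential is replaced by the indicator of $X-\sum_js_jY_j\in\mathbb Z$, which almost surely holds for at most one $s$. Letting $m\to\infty$ gives $\epsilon^n=\sum_jw_j\epsilon^j$, where $w_j$ is the probability that it holds for an $s$ with $\|s\|=j$. Hence $w_n=1$, and $N\ge n$ almost surely for uniform observations.
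\end{proof}

\begin{remark}
The first part has an analogue for tempering. Suppose that $\int|x|^2L(\rd x)<\infty$, and that $B$ is a bounded subset of $\{|x|>1\}$ on which $L$ has no atoms, $g_0\le1/2$, and $\int_BxL(\rd x)\ne0$. Cut $B$ into $\lceil t\rceil$ sets with equal values of $\int xL(\rd x)$. Let $g=(3+\xi_j)/4$ on the $j$th set and $g=1$ elsewhere. Deleting jumps changes the mean by an affine function of the average of the $\xi_j$. The same proof then shows that, if $\rE\tilde X_1$ is not supplied, simulating $\tilde X_t$ takes at least order $t$ evaluations of $g$.
\end{remark}

\section{Rejection Sampling with an Estimated Density}\label{sec: sampling}

Let $\mathcal E(\Lambda)$ be the class of functions
\begin{equation}\label{eq: class}
\Psi(z)=i\ip bz+\int_{0<|y|\le1}\left(e^{i\ip zy}-1-i\ip zy\right)\nu(\rd y),\qquad |b|+\int|y|^2\nu(\rd y)\le\Lambda,
\end{equation}
where $\nu$ is a nonnegative measure. These functions are entire. For real $z$ they satisfy $\mathrm{Re}\,\Psi(z)\le0$ and $|\Psi(z)|\le\Lambda\max\{|z|,|z|^2\}$.

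In this section we fix $\Lambda\ge1$ and $K\in\mathbb N$, and constants may depend on them and on $d$. Let $\Psi$ be a random element of $\mathcal E(\Lambda)$ that can be drawn at bounded expected cost and evaluated at bounded cost. Let $\Psi_1,\Psi_2,\dots$ be independent copies, and set $\psi=\rE\Psi$. Let $n\in\mathbb N\cup\{\infty\}$. If $n<\infty$, we assume that $1+\psi/n=\hat\rho$ for a distribution $\rho$ that can be simulated at bounded expected cost. If $n=\infty$, we read $(1+w/n)^n$ as $e^w$. Our goal is to simulate from the pdf $F$ given by
\begin{equation}\label{eq: target}
\hat F=\hat\kappa\cdot(1+\psi/n)^n,
\end{equation}
where $\kappa$ is a pdf and $\hat\kappa$ can be evaluated at bounded cost.

\begin{defn}
Let $p\in\mathbb N$. We say that $\kappa$ is $p$-smoothing if $\kappa=\kappa_0*\kappa_1*\dots*\kappa_p$ for continuous pdfs $\kappa_j$ such that:
\begin{itemize}
\item[\textbf{S1.}] $\kappa_0(y)\le Ke^{-|y|}$ for all $y$, and $\int e^{|y|}(\kappa_1*\dots*\kappa_p)(y)\rd y\le K$,
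\item[\textbf{S2.}] each of $\kappa_1,\dots,\kappa_p$ has Lipschitz constant at most $p^K$ and gives mass at least $3/4$ to $B_K$,
\item[\textbf{S3.}] $|\hat\kappa(z)|\le e^{-p}|z|^{-d-5}$ for $|z|\ge p^K$, and
\item[\textbf{S4.}] $\kappa_0(y)\ge e^{-p/4}$ for $|y|\le2p^{1/K}$.
\end{itemize}
\end{defn}

Throughout, we set
$$
Z=p^{K+4},\qquad M=Z^5,
$$
and we let $v$ be the pdf on $\R^d$ proportional to $e^{-\sqrt{|y|}}$. We begin with a pdf whose positivity survives small analytic perturbations of its characteristic function.

\begin{lemma}\label{lem: beta}
There are an $\epsilon_0>0$ and a pdf $\beta$, with $v/C\le\beta\le Cv$ and $\hat\beta=0$ outside $B_1$, that have the following property. Let $R$ be entire, with $R(-z)=\overline{R(z)}$ for real $z$ and $|R-1|\le\epsilon_0$ on $\{z\in\mathbb C^d:|z|\le2\}$. Then $R\hat\beta$ is the Fourier transform of a function that lies between $\beta/2$ and $2\beta$.
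\end{lemma}

\begin{proof}
Take a real, even, nonzero function $\chi$, supported in $B_{1/2}$, with $|\partial_j^k\chi|\le C^{k+1}(k!)^{3/2}$ for all $j$ and $k$. Such Gevrey functions exist, see Section 1.3 of \cite{Hormander:1983}. Let $\omega$ be the pdf proportional to $\hat\chi^2$. Then $\hat\omega$ is a multiple of $\chi*\chi$, so it is supported in $B_1$ and obeys bounds of the same form. By Cauchy's estimates and the Leibniz rule,
$$
\left|\partial_j^k\left[(R-1)\hat\omega\right]\right|\le\epsilon_0C^{k+1}(k!)^{3/2}.
$$
Let $H$ be the real function with $\hat H=(R-1)\hat\omega$. Integrating by parts $k$ times and optimizing over $k$ gives $|H(u)|\le C\epsilon_0e^{-|u|^{2/3}/C}$. In the same way, $\omega(u)\le Ce^{-|u|^{2/3}/C}$.

Set $\beta=\omega*v$. Since $e^{-\sqrt{|u|}}\le v(y-u)/v(y)\le e^{\sqrt{|u|}}$, we have $v/C\le\beta\le Cv$ and $|H*v|\le C\epsilon_0\beta$. As $R\hat\beta$ is the transform of $\beta+H*v$, it suffices to take $\epsilon_0$ small.
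\end{proof}

Write $\beta_Z(y)=Z^d\beta(Zy)$. The next lemma is the source of positivity. Note that the factors $1+\Psi_j/M$ need not be characteristic functions, or even bounded.

\begin{lemma}\label{lem: positive}
If $p$ is large enough, $N\le3M$, and $\Psi_1,\dots,\Psi_N$ are any elements of $\mathcal E(\Lambda)$, then
$$
\hat\beta_Z\prod_{j=1}^N(1+\Psi_j/M)
$$
is the characteristic function of a probability measure $\lambda$ with $\int e^{\sqrt{|y|}}\lambda(\rd y)\le C$.
\end{lemma}

\begin{proof}
Let $\nu_j'$ be the restriction to $\{|y|>1/Z\}$ of the measure in \eqref{eq: class} for $\Psi_j$, and let $l_j\le\Lambda Z^2$ be its mass. Then $\Psi_j=\Phi_j+\hat\nu_j'-l_j$, where $\Phi_j$ has the form \eqref{eq: class} with a drift of norm at most $\Lambda Z$ and a measure carried by $B_{1/Z}$. Hence $|\Phi_j(z)|\le CZ^2$ for complex $z$ with $|z|\le2Z$. On this set, $u_j=\Phi_j/(M-l_j)$ satisfies $|u_j|\le CZ^{-3}$. We have
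\begin{equation}\label{eq: mixture}
1+\Psi_j/M=(1-l_j/M)(1+u_j)+\hat\nu_j'/M.
\end{equation}
Since $e^{u_j}$ is an infinitely divisible characteristic function, replacing $1+u_j$ by $e^{u_j}$ in \eqref{eq: mixture} gives the characteristic function of a probability measure $\lambda_j$. Multiplying out,
$$
\prod_{j=1}^N(1+\Psi_j/M)=\sum_{I\subset\{1,\dots,N\}}R_I\prod_{j\in I}(1-l_j/M)e^{u_j}\prod_{j\notin I}\frac{\hat\nu_j'}M,
\qquad R_I=\prod_{j\in I}(1+u_j)e^{-u_j}.
$$
For complex $|z|\le2Z$ we have $|R_I-1|\le\exp(CMZ^{-6})-1\le C/Z$. By Lemma \ref{lem: beta} and scaling, $R_I\hat\beta_Z$ is the transform of a function between $\beta_Z/2$ and $2\beta_Z$. The other factors are transforms of nonnegative measures. It follows that
$$
0\le\lambda\le2\beta_Z*\lambda_1*\dots*\lambda_N,
$$
and evaluating the transform at $0$ shows that $\lambda$ has mass one.

For $\theta\in\{-1,1\}^d$, \eqref{eq: mixture} gives
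$$
\int e^{\ip\theta y}\lambda_j(\rd y)=1+\Psi_j(-i\theta)/M+O(Z^{-6})\le1+C/M.
$$
Since $N\le3M$ and $e^{|y|}\le\sum_\theta e^{\ip\theta y}$, we get $\int e^{|y|}(\lambda_1*\dots*\lambda_N)(\rd y)\le C$. Finally, $\int e^{\sqrt{|y|}}\beta_Z(y)\rd y\le C$ for $Z\ge4$, and $\sqrt{|\cdot|}$ is subadditive.
\end{proof}

We cannot convolve the target with $\beta_Z$, since this would change it. However, $\kappa$ very nearly has $\beta_Z$ as a factor already.

\begin{lemma}\label{lem: factor}
If $p$ is large enough and $\kappa$ is $p$-smoothing, then there is a nonnegative measure $\vartheta$, with mass in $[1/2,1]$ and $\int e^{|y|}\vartheta(\rd y)\le C$, such that $|\hat\kappa-\hat\kappa_0\hat\vartheta\hat\beta_Z|\le2^{1-p}$.
\end{lemma}

\begin{proof}
Let $w=p^{-K-1}$ and let $\beta'$ be $\beta_Z$ conditioned on $B_w$. Since $wZ=p^3$ and $\beta\le Cv$, we have $|\hat\beta'-\hat\beta_Z|\le2^{-p}$ for large $p$. For $1\le j\le p$, set $\vartheta_j(y)=\inf_{|u|\le w}\kappa_j(y+u)$. By S2, $\vartheta_j\ge\kappa_j-1/p$, so $\vartheta_j$ has mass at least $3/4-C/p\ge1/2$. Moreover, $\beta'*\vartheta_j\le\kappa_j$. Thus $\kappa_j=\beta'*\vartheta_j+\varrho_j$, where $\varrho_j\ge0$ has mass at most $1/2$. Multiplying out gives
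$$
\kappa_1*\dots*\kappa_p=\beta'*\vartheta+\varrho_1*\dots*\varrho_p
$$
for a nonnegative measure $\vartheta$. The last term has mass at most $2^{-p}$. The moment bound follows from S1, since $\beta'$ is carried by $B_1$.
\end{proof}

We now define the estimator. Let $N$ be binomial with parameters $n$ and $(M+1)/(n+1)$, or Poisson with mean $M+1$ if $n=\infty$. Set
\begin{equation}\label{eq: W}
W_N(z)=(1+1/n)^n\prod_{j=1}^N\frac{M+\Psi_j(z)}{M+1}.
\end{equation}
This is a version of the Poisson estimator of \cite{Wagner:1987} and \cite{Beskos:2006}. For any value $M\le n$, the generating function of $N$ and the inequality $\mathrm{Re}\,\Psi_j\le0$ give
\begin{equation}\label{eq: W props}
\rE W_N(z)=(1+\psi(z)/n)^n,\qquad |W_N(z)|\le e\ \text{ if }\ \Lambda^2\max\{|z|^2,|z|^4\}\le M.
\end{equation}

Assume that $3M<n$. Let $\epsilon=P(N>3M)$, and note that $\epsilon\le e^{(e-1)(M+1)-3M}\le e^{-M}$ for large $p$. Let $N_-$ and $N_+$ be distributed as $N$ given $N\le3M$ and $N>3M$, respectively, and let $W=(1-\epsilon)W_{N_-}+\epsilon W_{N_+}$. This has the same mean as $W_N$. For the low frequencies we use a randomly shifted grid, as in \cite{Cranley:Patterson:1976}. With $U$ uniform on $[0,1]^d$, set
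$$
T_1=\frac1{(2\pi Z)^d}\sum_{z\in(\mathbb Z^d+U)/Z,\ |z|\le Z}e^{-i\ip zx}\hat\kappa(z)W(z).
$$

For the high frequencies, draw $\zeta$ from the pdf $\varpi$ proportional to $|z|^{-d-5}1_{[|z|>1]}$, and let $M'=\lceil\Lambda^2|\zeta|^4\rceil$. If $M'\le n$, let $W'$ be \eqref{eq: W} at $\zeta$, with $M'$ in place of $M$ throughout. Otherwise, let $W'=e^{i\ip\zeta S}$, where $S$ is a sum of $n$ independent draws from $\rho$. Set
$$
T_2=1_{[|\zeta|>Z]}\frac{e^{-i\ip\zeta x}\hat\kappa(\zeta)W'}{(2\pi)^d\varpi(\zeta)},\qquad T(x)=\mathrm{Re}(T_1+T_2).
$$
All of the draws are made independently.

\begin{prop}\label{prop: estimator}
There are constants $p_0$ and $C_*$ such that the following holds. If $p\ge p_0$, $\kappa$ is $p$-smoothing, $3M<n$, and $|x|\le p^{1/K}$, then
\begin{equation}\label{eq: T}
\rE T(x)=F(x)\quad\text{and}\quad0\le T(x)\le C_*v(x)\ \text{ for every outcome}.
\end{equation}
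The expected cost of computing $T(x)$ is at most $Cp^C$.
\end{prop}

\begin{proof}
By \eqref{eq: W props}, $\rE T_1$ and $\rE T_2$ are the parts of the inversion integral for $F(x)$ over $|z|\le Z$ and $|z|>Z$. This integral converges absolutely by S3. Hence $\rE T(x)=F(x)$.

We turn to the bounds. By S3, $|T_2|\le Ce^{-p}$. The sum in $T_1$ has at most $CZ^{2d}$ terms, and in each of them $|W_{N_\pm}|\le e$ once $Z\ge\Lambda^2$. Replace $W$ by $(1-\epsilon)W_{N_-}$, and replace $\hat\kappa$ by $\hat\kappa_0\hat\vartheta\hat\beta_Z$. By Lemma \ref{lem: factor}, this changes $T_1$ by at most $CZ^d(e^{-M}+2^{-p})$. By Lemma \ref{lem: positive}, the product $\hat\kappa W$ has now become $\gamma\hat G$, where
$$
G=\kappa_0*\vartheta*\lambda,\qquad\gamma=(1-\epsilon)(1+1/n)^n(1+1/M)^{-N_-}\in[e^{-3},e].
$$
The moment bounds in these lemmas show that $\vartheta*\lambda$ gives mass at least $1/4$ to $B_{p^{1/K}}$ for large $p$. Together with S4 and S1, they yield
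\begin{equation}\label{eq: G}
G(x)\ge e^{-p/4}/4\qquad\text{and}\qquad G(y)\le Cv(y)\ \text{ for all }y.
\end{equation}
Since $\hat G$ vanishes outside $B_Z$, the restriction $|z|\le Z$ can be dropped. The Poisson summation formula gives
$$
\frac1{(2\pi Z)^d}\sum_{z\in(\mathbb Z^d+U)/Z}e^{-i\ip zx}\hat G(z)=\sum_{k\in\mathbb Z^d}e^{2\pi i\ip Uk}G(x+2\pi Zk).
$$
As $|x|\le Z$, the terms with $k\ne0$ contribute at most $Ce^{-\sqrt Z}$ in absolute value. Collecting the errors, we get $|T(x)-\gamma G(x)|\le e^{-p/2}$ for large $p$. By \eqref{eq: G} this error is smaller than $\gamma G(x)$, and so $0\le T(x)\le2eG(x)\le C_*v(x)$.

It remains to bound the cost. We compute $\epsilon$ in $O(M)$ steps and simulate $N_\pm$ by sequential inversion. Since $P(N=k+1)\le P(N=k)/2$ for $k\ge3M$, we have $\rE N_+=O(M)$. Thus $T_1$ has expected cost $O(MZ^{2d})$. Given $\zeta$, the expected cost of $T_2$ is $O(M')$ in both cases, and $\rE|\zeta|^4<\infty$.
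\end{proof}

Suppose now that, for \emph{every} $x\in\R^d$, we can generate a variable $T(x)$ satisfying \eqref{eq: T} at expected cost at most $C(1+|x|)^C$. We can then simulate from $F$ as follows.\\

\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Draw $X\sim v$ and then generate $T(X)$.\\
\textbf{Step 2.} Return $X$ with probability $T(X)/(C_*v(X))$. Otherwise start again.\\

An iteration returns a point of $\rd x$ with probability $F(x)\rd x/C_*$. Hence the output has pdf $F$, and the expected number of iterations is $C_*$. To draw from $v$, we multiply a uniform direction by the square of a gamma variable with shape $2d$. Since $v$ has moments of all orders, Wald's identity shows that Algorithm 1 has bounded expected cost.

We end this section with the two kernels that we need. Let $\mathcal U$ be the uniform distribution on $[-1,1]^d$.

\begin{lemma}\label{lem: kernels}
In each of the following cases there are constants $K$ and $p_1$ for which the stated conclusion holds.\\
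1. If $U_1,U_2,\dots$ are independent with distribution $\mathcal U$, then the pdf of $(U_1+\dots+U_m)/\sqrt m$ is $p$-smoothing whenever $p_1\le p\le\sqrt m$.\\
2. Assume C1, C2, and C3, with $\int_{|x|>1}e^{4\sqrt d|x|}g_0(x)L(\rd x)<\infty$. Then the pdf of $X^0_t/\sqrt t$ is $p$-smoothing for all $p\ge p_1$ and $t\ge1$.
\end{lemma}

\begin{proof}
We use two elementary facts. First, if two pdfs are bounded by $C$ and integrate $e^{2|y|}$ to at most $C$, then their convolution is at most $2C^2e^{-|y|}$, since one of the summands must have norm at least $|y|/2$. The second fact is chaining. If each of $k$ measures dominates $\gamma r^{-d}$ times Lebesgue measure on $B_r$, then their convolution dominates $e^{-Ck}r^{-d}$ times Lebesgue measure on $B_{kr/2}$, where $C$ depends only on $d$ and $\gamma$. To see this at a point $y$, confine the $j$th partial sum to the ball with center $jy/k$ and radius $r/4$.

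We choose $K\ge4$ large, then $p_1$ large, and we set $k=\lceil p^{3/K}\rceil$. By chaining, S4 holds as soon as
\begin{equation}\label{eq: chain}
\kappa_0\text{ is a convolution of $k$ pdfs, each at least $k^{d/2}/C$ on }B_{1/\sqrt k}.
\end{equation}

Consider the first case. Since $|\sin u/u|\le(1+u^2/3)^{-1/2}$, the characteristic function of $(U_1+\dots+U_j)/\sqrt j$ is bounded in modulus by $(1+|z|^2/(3j))^{-j/2}$, which decreases in $j$. For $j\ge d+2$ the pdfs are therefore uniformly bounded and uniformly Lipschitz, and they converge uniformly to a normal pdf. Their exponential moments of each order are also uniformly bounded. Let $\kappa_0$ come from $\lceil m/2\rceil$ of the terms, and let $\kappa_1,\dots,\kappa_p$ come from $p$ nearly equal groups of the others. The first fact gives S1. The Lipschitz constants are at most $Cp^{(d+1)/2}$, and with Chebyshev's inequality this gives S2. Since $m\ge2p$, for $|z|\ge p^K$ we have $|\hat\kappa(z)|\le(1+|z|^2/(6p))^{-p}\le|z|^{-p}$, which gives S3. Splitting the terms of $\kappa_0$ into $k$ nearly equal groups gives \eqref{eq: chain}.

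In the second case, let $\kappa^s$ be the pdf of $X^0_{st}/\sqrt t$ for $0<s\le1$. Take $\kappa_0=\kappa^{1/2}$ and $\kappa_j=\kappa^{1/(2p)}$. For $t\ge1$, C2 and the moment assumption imply
$$
|\hat\kappa^s(z)|\le e^{-\delta s\min\{|z|^2,|z|^\alpha\}}\qquad\text{and}\qquad\int e^{2|y|}\kappa^s(y)\rd y\le C.
$$
These give S1, S3, and S2, the Lipschitz constants being at most $Cp^{(d+1)/\alpha}$. By dominated convergence, the pdf of $X^0_u/\sqrt u$ converges uniformly to a nondegenerate normal pdf as $u\to\infty$. Hence there is a constant $t_0$ such that \eqref{eq: chain} holds when $t\ge t_0k$. If $t<t_0k$, we use C3 instead. With probability at least $1/2$ we have $|X^0_{t/2}-X^0_{1/4}|\le C\sqrt t$. Thus, for $|y|\le2p^{1/K}$,
$$
\kappa_0(y)\ge\tfrac12\exp\left\{-D\left(1+C\sqrt t+\sqrt t|y|\right)^D\right\}\ge\tfrac12\exp\left\{-Cp^{3D/K}\right\}.
$$
This gives S4 if $K>3D$.
\end{proof}

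\section{Sums}\label{sec: sums}

In Theorem \ref{thrm: sums} no smoothing kernel is supplied, so we must extract one from the unknown target. We do this by splitting off a uniform component, in the spirit of \cite{Nummelin:1978}. This is the only place where tests are made at points that are not independent proposals. Let $\tilde m$ be the mean of $\tilde\mu$, and note that it is bounded over $\mathcal A(f,c)$.

\begin{lemma}\label{lem: split}
Assume that $f$ has finite variance. There are $k\in\mathbb N$, $\varepsilon\in(0,1/2]$, and $\Lambda_0\ge1$, depending only on $f$ and $c$, with the following properties.\\
1. If $Y_1,\dots,Y_k$ are independent draws from $\tilde\mu$, then $Y_1+\dots+Y_k-k\tilde m$ has distribution $\varepsilon\,\mathcal U+(1-\varepsilon)\Pi$, where $\Pi$ is a probability measure with mean zero.\\
2. There is a procedure with bounded expected cost that returns a point of $\rd y$ with probability $\Lambda_0^{-1}(1+|y|^2)\Pi(\rd y)$, and otherwise returns nothing.
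\end{lemma}

\begin{proof}
Choose $H$ such that $E=\{x:|x|\le H,\ f(x)\le H\}$ satisfies $c\int_{E^c}f\le1/2$. Then $\tilde f_E=\tilde f1_E$ has mass at least $1/2$ and is bounded by $cH$. Let $\phi$ be the characteristic function of $Y_1-\tilde m$. For each $z\ne0$ there is a real $\theta$ with
$$
1-|\phi(z)|=\int\left(1-\cos(\ip zx-\theta)\right)\tilde f(x)\rd x.
$$
The set of $x\in B_H$ for which $\ip zx-\theta$ is within $\tau\min\{|z|,1\}$ of $2\pi\mathbb Z$ has volume at most $C\tau$. For a small fixed $\tau$, its complement has $\tilde f_E$-mass at least $1/4$. Hence
\begin{equation}\label{eq: cramer}
|\phi(z)|\le1-\min\{|z|^2,1\}/C.
\end{equation}
In particular, the eigenvalues of the covariance matrix $\Sigma$ of $\tilde\mu$ lie in $[1/C,C]$.

Let $h(y)=(\tilde f_E*\tilde f_E*\tilde\mu^{*(k-2)})(y+k\tilde m)$. By \eqref{eq: cramer} and Plancherel's theorem, the region $|z|>1$ contributes at most $Ce^{-k/C}$ to the inversion integral for $h$. In the region $|z|\le1$, substitute $z=u/\sqrt k$. Since $\tilde f\le cf$, second moments are uniformly integrable, so $\phi(u/\sqrt k)^{k-2}-e^{-\ip u{\Sigma u}/2}\to0$ uniformly in $a$. Using \eqref{eq: cramer} for domination, we get
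$$
k^{d/2}h(y)-\tilde\mu(E)^2\det(2\pi\Sigma)^{-1/2}\to0
$$
uniformly in $a$ and in $y\in[-1,1]^d$. We can therefore fix $k$ and $h_0>0$ such that $h\ge2h_0$ on $[-1,1]^d$ for every $a$. The first part follows, with $\varepsilon=2^dh_0$.

Thinning draws from $f^*$ gives draws from $f$, and testing these gives draws from $\tilde\mu$. Given $y$, draw $Y_2,\dots,Y_k$ from $\tilde\mu$, set $x=y+k\tilde m-Y_2-\dots-Y_k$, and use one test to flip a coin with mean $1_E(Y_2)1_E(x)a(x)f(x)/H$. This is an $h(y)/(cH)$-coin. By Lemma \ref{lem: ratio}, we can thus flip an $h_0/h(y)$-coin for any $y\in[-1,1]^d$. Given a vector $(y_1,\dots,y_k)$, put $y=\sum_jy_j-k\tilde m$. If $y_1,y_2\in E$ and $y\in[-1,1]^d$, we mark the vector with probability $h_0/h(y)$. Under $\tilde\mu^{\otimes k}$, the marked vectors give $y$ the distribution $\varepsilon\,\mathcal U$, and the unmarked ones give it $(1-\varepsilon)\Pi$.

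The procedure is as follows. Pick $j\in\{1,\dots,k\}$ uniformly, draw $y_j$ from $f^*$, and stop unless it passes a test. Draw the other coordinates from $\tilde\mu$. The vector then has density $\sum_j(1+|y_j|^2)/(kcV)$ with respect to $\tilde\mu^{\otimes k}$, where $V=\int(1+|x|^2)f$. Keep it with probability $(1+|y|^2)/(C_1\sum_j(1+|y_j|^2))$, where the constant $C_1$ makes this ratio at most one. Return $y$ if the vector is kept and unmarked. This proves the second part, with $\Lambda_0=kcVC_1/(1-\varepsilon)$.
\end{proof}

We call this procedure the weighted sampler. Keeping its output with probability $1/(1+|y|^2)$, and repeating as needed, simulates $\Pi$ at bounded expected cost. For $u\in\R^d$, define
$$
\Delta_u(z)=\left(e^{i\ip zu}-1\right)1_{[|u|\le1]}-i\ip zu,
$$
and note that $\Delta_u\in\mathcal E(|u|^2)$.

\begin{proof}[Proof of Theorem \ref{thrm: sums}]
Group the summands into $\ell$ blocks of size $k$, and simulate the fewer than $k$ remaining ones directly. Draw a binomial variable $m$ with parameters $\ell$ and $\varepsilon$. By Lemma \ref{lem: split}, up to the known shift $k\ell\tilde m$, we must simulate the sum of $m$ terms from $\mathcal U$ and $\ell-m$ terms from $\Pi$. We do this directly if $\ell$ is below a large constant, or if $m\notin[\varepsilon\ell/2,3\ell/4]$. The latter event has probability $O(1/\ell)$, so it adds $O(1)$ to the expected cost.

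Call a term $y$ from $\Pi$ large if $|y|>\sqrt m$, and let $s\le\Lambda_0/m$ be the probability of this. Make each of the $\ell-m$ terms a candidate with probability $\Lambda_0/m$. The number of candidates is binomial with a bounded mean. For each candidate, call the weighted sampler and keep its output $y$ with probability $m1_{[|y|>\sqrt m]}/(1+|y|^2)$. Each term then receives a large value in $\rd y$ with probability $\Pi(\rd y)$, as it should. From now on, $n$ denotes the number of the other terms, which must be drawn from $\Pi$ conditioned on $B_{\sqrt m}$. If $n<\ell/8$, which has probability $O(1/\ell)$, we again finish directly.

We are left with $1/8\le n/m\le2/\varepsilon$. After division by $\sqrt m$, the remaining sum has pdf $F=\kappa*\rho^{*n}$. Here $\kappa$ is as in the first part of Lemma \ref{lem: kernels}, and $\rho$ is the rescaled conditional distribution, which is carried by $B_1$.

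Running the candidate step with probability $2\Lambda_0/m$ gives a $2s$-coin. Since $1/(2(1-s))=\sum_{j\ge0}2^{-j-1}(2s)^j$, we can flip a coin $I$ with mean $1/(2(1-s))$ at bounded expected cost. Independently, call the weighted sampler. If it returns $Y$, set
$$
\Psi=\frac{2\Lambda_0nI}{1+|Y|^2}\,\Delta_{Y/\sqrt m},
$$
and otherwise set $\Psi=0$. Then $\Psi\in\mathcal E(4\Lambda_0/\varepsilon)$. Because $\Pi$ has mean zero,
$$
\psi=\rE\Psi=\frac n{1-s}\int\Delta_{y/\sqrt m}\,\Pi(\rd y)=n(\hat\rho-1).
$$
Thus $F$ has the form \eqref{eq: target}. Given $x$, let
\begin{equation}\label{eq: p}
p=\max\left\{p_0,\,p_1,\,\lceil|x|^K\rceil\right\}.
\end{equation}
If $3M<n$, then $p\le\sqrt m$, and Lemma \ref{lem: kernels} and Proposition \ref{prop: estimator} provide $T(x)$.

If $3M\ge n$, then $n$ and $m$ are at most $C(1+|x|)^C$, so we can afford to simulate every term. Let $\theta$ be a unit vector with $\ip\theta x=|x|$. Let $S$ be a sum of $n$ independent draws from the distribution proportional to $e^{\ip\theta y}\rho(\rd y)$, which we get by rejection from $\rho$. With the $\Psi_j$ independent of $S$, set
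$$
T(x)=\kappa(x-S)e^{-\ip\theta S}\prod_{j=1}^n\left(1+\Psi_j(-i\theta)/n\right).
$$
The product has mean $(\int e^{\ip\theta y}\rho(\rd y))^n$, so $\rE T(x)=F(x)$. The numbers $\Psi_j(-i\theta)$ are real and bounded and $n$ is large, so the product lies in $[0,C]$. By S1, applied with $p=p_1$, we have $\kappa(x-S)\le Ce^{-|x-S|}\le Ce^{-|x|+\ip\theta S}$. Hence $0\le T(x)\le Ce^{-|x|}$, and \eqref{eq: T} holds after increasing $C_*$. The pdf $\kappa$ is a product of rescaled Irwin--Hall pdfs, and it can be evaluated in $O(m^2)$ steps.

In both cases the expected cost of $T(x)$ is at most $C(1+|x|)^C$, and Algorithm 1 completes the proof.
\end{proof}

\section{Tempered L\'evy Processes}\label{sec: levy}

For a tempered process the floor supplies the kernel, and we take $n=\infty$.

\begin{proof}[Proof of Theorem \ref{thrm: levy}]
After rescaling space by a constant, the moment condition in the second part of Lemma \ref{lem: kernels} holds. Let $V=\int|x|^2L(\rd x)$ and $g_1=g-g_0$. If $X\sim ID_0(tA,tgL)$, then $X/\sqrt t$ has cumulant function
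$$
t\psi_0(z/\sqrt t)+t\int\Delta_{x/\sqrt t}(z)g_1(x)L(\rd x)+t\int_{|x|>\sqrt t}\left(e^{i\ip zx/\sqrt t}-1\right)g_1(x)L(\rd x).
$$
The last term belongs to a compound Poisson variable. To simulate it, draw a Poisson number, with mean $V$, of points from $L^*$. Keep each point $x$ with probability $tg_1(x)1_{[|x|>\sqrt t]}/|x|^2$, add those that are kept, and divide by $\sqrt t$.

The middle term is $\rE\Psi(z)$, where
$$
\Psi=\frac{Vt\,g_1(Y)}{|Y|^2}\,\Delta_{Y/\sqrt t}\in\mathcal E(V),\qquad Y\sim L^*.
$$
Hence the first two terms define a pdf of the form \eqref{eq: target}, with $n=\infty$ and with $\kappa$ the pdf of $X_t^0/\sqrt t$. Given $x$, choose $p$ by \eqref{eq: p}. Lemma \ref{lem: kernels} and Proposition \ref{prop: estimator} provide $T(x)$ for every $x$, so Algorithm 1 applies. We add its output to the compound Poisson variable and multiply by $\sqrt t$.
\end{proof}

\section{Tempered Stable Distributions}\label{sec: ts}

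Fix $\alpha\in(0,2)$ and a finite measure $\sigma$ on the unit sphere whose support spans $\R^d$. For a Borel function $q$ with values in $[0,1]$, let $L_q$ be the L\'evy measure given in polar coordinates $x=r\xi$ by $q(r,\xi)r^{-1-\alpha}\rd r\,\sigma(\rd\xi)$. The stable process itself has infinite variance, so we start from a lightly tempered envelope. Fix Borel functions $q_0\le q_1$ from $(0,\infty)$ to $[0,1]$, and assume:
\begin{itemize}
\item[\textbf{D1.}] $\int_0^\infty r^{1-\alpha}q_1(r)\rd r<\infty$, and $\epsilon1_{[r\le\epsilon]}\le q_0(r)\le e^{-\epsilon r}$ for some $\epsilon>0$, and
\item[\textbf{D2.}] either $\alpha>1$, or the support of $\sigma$ lies in no half-space $\{\xi:\ip u\xi\ge0\}$ with $u\ne0$.
\end{itemize}

\begin{cor}
Assume D1 and D2. Then Theorem \ref{thrm: levy} applies with $A=0$, $L=L_{q_1}$, and $g_0=q_0/q_1$, where $0/0=0$. In its cost model, one algorithm simulates $ID_0(0,tL_q)$ at bounded expected cost for all $t\ge1$ and all $q$ with $q_0(r)\le q(r,\xi)\le q_1(r)$.
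\end{cor}

\begin{proof}
Assumption C1 follows from D1. Assumptions C2 and C3 are preserved, with new constants, when an independent L\'evy process is added. We may therefore check them for $q_0=\epsilon1_{[r\le\epsilon]}$. With $r_z=\min\{\epsilon,1/|z|\}$,
$$
-\mathrm{Re}\,\psi_0(z)\ge\frac\epsilon4\int\ip z\xi^2\sigma(\rd\xi)\int_0^{r_z}r^{1-\alpha}\rd r\ge|z|^2r_z^{2-\alpha}/C,
$$
which gives C2. For C3 we use chaining, as in the proof of Lemma \ref{lem: kernels}.

Suppose that the support of $\sigma$ lies in no half-space. Then it contains points $\xi_1,\dots,\xi_j$ whose convex hull has $0$ in its interior. These span $\R^d$, and $\sum_lr_l\xi_l=0$ for some $r_l\in(0,\epsilon)$. Let $R_1,\dots,R_j$ be independent and uniform on $(0,\epsilon)$. The pdf of $\sum_lR_l\xi_l'$ is then bounded below on a fixed ball around $0$, uniformly for $\xi_l'$ near $\xi_l$. Consequently, if $\Pi$ is the probability measure proportional to $1_{[r<\epsilon]}\rd r\,\sigma(\rd\xi)$, then $\Pi^{*j}$ dominates a multiple of Lebesgue measure on that ball. By chaining, $\Pi^{*jk}$ dominates $e^{-Ck}$ times Lebesgue measure on $B_{k/C}$. Now $X^0_{1/4}$ has an independent compound Poisson summand with jump distribution $\Pi$. This summand has exactly $jk$ jumps with probability at least $e^{-Ck^2}$, while the other summand lies in a fixed ball with probability at least $1/2$. Taking $k$ of order $1+|x|$ gives C3.

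Now suppose that $\alpha>1$. As $u\downarrow0$, the pdf of $u^{-1/\alpha}X_u^0$ converges uniformly to a stable pdf $\varphi$ with mean zero, by dominated convergence of the characteristic functions. The set $\{\varphi>0\}$ is open, and its convex hull contains the mean. Approximating the weights by rationals, we can write $0$ as a sum of finitely many points of this set. Thus some convolution power of $\varphi$ is positive at $0$, and by strict stability so is $\varphi$. For large $k$, the pdf of $X^0_{1/(4k)}$ is therefore at least $k^{d/\alpha}/C$ on the ball of radius $k^{-1/\alpha}/C$. By chaining, the pdf of $X^0_{1/4}$ is at least $e^{-Ck}$ on the ball of radius $k^{1-1/\alpha}/C$, and C3 follows.
\end{proof}

\begin{remark}
Let $d=1$, let $q_0$ be a multiple of an exponential, and let $q_1(r)=\min\{1,Cr^{-\gamma}\}$ with $\gamma>2-\alpha$. Then $\psi_0$ is elementary and $L^*$ can be simulated by inversion, so evaluating $q$ is the only step that may not be elementary. This covers the finite variance members of the symmetric power-tempered family used in the experiments of \cite{Grabchak:2019}. It does so for every $\alpha\in(0,2)$, although $\eta=\infty$ for that family when $\alpha\ge1$.
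\end{remark}

\begin{remark}
Subordinators do not satisfy D2, but many of them are covered by Theorem \ref{thrm: sums}. Let $\alpha<1$ and $e^{-br}\le q(r)\le q_1(r)$ for some $b>0$. The process is the sum of a Tweedie process and an independent compound Poisson process. The first has bounded cost by \cite{Devroye:2009}. The L\'evy density of the second is at most a multiple of $\min\{br,q_1(r)\}r^{-1-\alpha}$, which is integrable and has a finite second moment. Given the rate and the mean of these jumps, we draw their number and apply Theorem \ref{thrm: sums}. The expected cost is again bounded in $t$.
\end{remark}

Our bounds describe how the cost depends on $n$ and $t$. The constants that come out of the proofs are far too large for practical use, and we have not implemented the algorithm. We have also not determined the exact rate at which the cost grows for a proposal with infinite variance.

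\begin{thebibliography}{99}

\bibitem[Axelrod et al.(2020)]{Axelrod:2020} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant (2020). Sample amplification: Increasing dataset size even when learning is impossible. \emph{Proceedings of the 37th International Conference on Machine Learning}.

\bibitem[Beskos et al.(2006)]{Beskos:2006} A.~Beskos, O.~Papaspiliopoulos, G.O.~Roberts, and P.~Fearnhead (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{Journal of the Royal Statistical Society, Series B}, 68(3):333--382.

\bibitem[Chi(2012)]{Chi:2012} Z.~Chi (2012). On exact sampling of nonnegative infinitely divisible random variables. \emph{Advances in Applied Probability}, 44(3):842--873.

\bibitem[Cranley and Patterson(1976)]{Cranley:Patterson:1976} R.~Cranley and T.N.L.~Patterson (1976). Randomization of number theoretic methods for multiple integration. \emph{SIAM Journal on Numerical Analysis}, 13(6):904--914.

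\bibitem[Devroye(1986)]{Devroye:1986} L.~Devroye (1986). \emph{Non-Uniform Random Variate Generation}. Springer, New York.

\bibitem[Devroye(1988)]{Devroye:1988} L.~Devroye (1988). Generating sums in constant average time. \emph{Proceedings of the 1988 Winter Simulation Conference}, 425--431.

\bibitem[Devroye(2009)]{Devroye:2009} L.~Devroye (2009). Random variate generation for exponentially and polynomially tilted stable distributions. \emph{ACM Transactions on Modeling and Computer Simulation}, 19(4): Article 18.

\bibitem[Grabchak(2019)]{Grabchak:2019} M.~Grabchak (2019). Rejection sampling for tempered L\'evy processes. \emph{Statistics and Computing}, 29(3):549--558. arXiv:1806.00671.

\bibitem[Grabchak(2021)]{Grabchak:2021} M.~Grabchak (2021). An exact method for simulating rapidly decreasing tempered stable distributions in the finite variation case. \emph{Statistics \& Probability Letters}, 170:109015.

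\bibitem[Grabchak(2026)]{Grabchak:2026} M.~Grabchak (2026). Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.

\bibitem[H\"ormander(1983)]{Hormander:1983} L.~H\"ormander (1983). \emph{The Analysis of Linear Partial Differential Operators I}. Springer, Berlin.

\bibitem[Huber(2016)]{Huber:2016} M.~Huber (2016). Nearly optimal Bernoulli factories for linear functions. \emph{Combinatorics, Probability and Computing}, 25(4):577--591.

\bibitem[Jacob and Thiery(2015)]{Jacob:Thiery:2015} P.E.~Jacob and A.H.~Thiery (2015). On nonnegative unbiased estimators. \emph{Annals of Statistics}, 43(2):769--784.

\bibitem[Keane and O'Brien(1994)]{Keane:OBrien:1994} M.S.~Keane and G.L.~O'Brien (1994). A Bernoulli factory. \emph{ACM Transactions on Modeling and Computer Simulation}, 4(2):213--219.

\bibitem[Nacu and Peres(2005)]{Nacu:Peres:2005} \c S.~Nacu and Y.~Peres (2005). Fast simulation of new coins from old. \emph{Annals of Applied Probability}, 15(1A):93--115.

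\bibitem[Nummelin(1978)]{Nummelin:1978} E.~Nummelin (1978). A splitting technique for Harris recurrent Markov chains. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 43:309--318.

\bibitem[Rosi\'nski(2007)]{Rosinski:2007} J.~Rosi\'nski (2007). Tempering stable processes. \emph{Stochastic Processes and their Applications}, 117(6):677--707.

\bibitem[Sato(1999)]{Sato:1999} K.~Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, Cambridge.

\bibitem[Wagner(1987)]{Wagner:1987} W.~Wagner (1987). Unbiased Monte Carlo evaluation of certain functional integrals. \emph{Journal of Computational Physics}, 71(1):21--33.

\end{thebibliography}

\end{document}
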